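\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\M}{\mathfrak M}
\newcommand{\eps}{\varepsilon}
\newcommand{\hmu}{\widehat\mu_n}
\newcommand{\hnu}{\widehat\nu_n}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}

\title[Intrinsic sample complexity for Gromov--Wasserstein]{Intrinsic Sample Complexity for the Squared 2-Gromov--Wasserstein Distance on Spaces of Negative Type}
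\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the estimation of the squared $2$-Gromov--Wasserstein distance $D_2^2$ between spaces that have bounded intrinsic dimension but no smooth structure. Let $\mu$ and $\nu$ be probability measures on compact metric spaces of negative type, for instance subsets of Euclidean spaces of any dimension. Suppose that both spaces have diameter at most one and covering numbers at most $Ar^{-k}$, where $k\ge5$. We prove that
\[
\E\bigl|D_2^2(\hmu,\hnu)-D_2^2(\mu,\nu)\bigr|\lesssim_{k,A} n^{-1/s_k},
\qquad s_k=\min\bigl\{k-\tfrac15,\ \tfrac34k+\tfrac94\log k\bigr\}.
\]
Conversely, in the worst case over Euclidean sets of unrestricted ambient dimension, no estimator converges faster than $n^{-1/(3k/4-2)}$. The worst-case sample-complexity exponent is therefore $\frac34k+O(\log k)$. For the squared Wasserstein distance on the same Euclidean class, the exponent is at least $k$, so the Gromov--Wasserstein problem is polynomially easier than its linear counterpart. Without negative type, the exponent for $D_2^2$ is at least $k-4$. The proof rests on a strengthening of cyclical monotonicity for optimal Gromov--Wasserstein couplings, in which the cost of rerouting mass along a cycle controls the area that the cycle encloses.
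\end{abstract}
\maketitle

\section{Introduction}

The $2$-Gromov--Wasserstein (GW) distance of M\'emoli~\cite{Mem} between two metric measure spaces $(\X,d_X,\mu)$ and $(\Y,d_Y,\nu)$ is given by
\[
D_2^2(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\iint\bigl(d_X(x,x')-d_Y(y,y')\bigr)^2\,d\gamma(x,y)\,d\gamma(x',y'),
\]
where $\Pi(\mu,\nu)$ is the set of couplings. Only internal distances enter this definition. One would therefore like the number of samples needed to estimate $D_2^2$ to be described by internal quantities too, with no reference to coordinates.

The sharp rates known so far do use coordinates. For measures on $\R^{d_x}$ and $\R^{d_y}$ with $d=d_x\wedge d_y>4$, Zhang et al.~\cite{ZGMS} obtained the rate $n^{-2/d}$ for the variant that compares squared distances. Kato and Wang~\cite{KW} treated unbounded supports and minimax lower bounds, and Paliy~\cite{Pal} treated even exponents. Leung, Okada and Wong~\cite{LOW1} proved the same rate for $D_2^2$ itself, by writing the Euclidean distance as a squared Hilbert distance between half-space features. In~\cite{LOW2} they extended their analysis to general exponents and to subsets of a $d$-dimensional Riemannian manifold. These arguments reduce GW to a family of optimal transport (OT) problems and apply entropy bounds for concave functions of $d$ variables. They recover the rate of the squared Wasserstein distance $W_2^2$~\cite{Chi,MNW,HSM}.

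Suppose instead that we only know that both supports can be covered by $O(r^{-k})$ balls of radius $r$, with $k>2$. This is the setting of Dudley~\cite{Dud} and of Weed and Bach~\cite{WB}. When the ambient dimension is large, the rate $n^{-2/d}$ says little. What remains is the rate $n^{-1/k}$, which follows by comparison with the $1$-Wasserstein distance. On manifolds the rate is $n^{-2/k}$ for $k>4$. It is natural to ask which of the two is correct in general, and whether GW again behaves like $W_2^2$.

\subsection{Main results and proof overview}
We show that for large $k$ neither rate is correct, and that GW is easier to estimate than $W_2^2$. Let $\M(k,A)$ be the class of compact metric spaces of diameter at most $1$ that can be covered by at most $Ar^{-k}$ closed balls of radius $r$, for every $0<r\le1$. A metric space has \emph{negative type} if $d_X(x,x')=\|U_x-U_{x'}\|^2$ for some map $U$ into a Hilbert space. The half-space representation used in~\cite{LOW1} is one such map. Subsets of Hilbert spaces, of $L^p$ for $1\le p\le2$, of trees, of round spheres and of real hyperbolic spaces all have negative type; see~\cite{Mec}.

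For a functional $\Phi$ on $\cP(\X)\times\cP(\Y)$, write
\[
\mathcal R_n(\Phi;\X,\Y):=\inf_{\widehat\Phi}\ \sup_{\mu\in\cP(\X),\,\nu\in\cP(\Y)}\E\bigl|\widehat\Phi-\Phi(\mu,\nu)\bigr|,
\]
where $\widehat\Phi$ ranges over all estimators based on $n$ observations from each marginal.

\begin{theorem}[Main result]\label{thm:main}
Let $k\ge5$ and $A\ge3$ be real numbers, and set
\[
s_k:=\min\Bigl\{k-\frac15,\ \frac34k+\frac94\log k\Bigr\}.
\]
There is a constant $C=C(k,A)$ such that, for all $\X,\Y\in\M(k,A)$ of negative type, all $\mu\in\cP(\X)$ and $\nu\in\cP(\Y)$, and all $n\ge1$,
\begin{equation}\label{eq:upper}
\E\bigl|D_2^2(\hmu,\hnu)-D_2^2(\mu,\nu)\bigr|\le Cn^{-1/s_k}.
\end{equation}
Moreover, for every $n\ge n_0(k)$ there are finite subsets $\X,\Y\in\M(k,A)$ of a Euclidean space of dimension $O_k(\log n)$ such that
\begin{equation}\label{eq:lower}
\mathcal R_n(D_2^2;\X,\Y)\ge n^{-1/(3k/4-2)}.
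\end{equation}
\end{theorem}

Thus the worst-case number of samples needed for accuracy $\eps$ is $\eps^{-3k/4+O(\log k)}$, and the plug-in estimator attains the optimal constant $3/4$. The next result shows that this gain over $\eps^{-k}$ needs both negative type and the quadratic objective.

\begin{proposition}[Two comparisons]\label{prop:compare}
Let $k\ge5$, $A\ge3$ and $n\ge n_0(k)$.
\begin{enumerate}
\item There are finite subsets $\X,\Y\in\M(k,A)$ of some $(\R^d,\|\cdot\|_\infty)$ with $\mathcal R_n(D_2^2;\X,\Y)\ge n^{-1/(k-4)}$.
\item There are finite subsets $\X,\Y\in\M(k,A)$ of the unit ball of a Euclidean space with $\mathcal R_n(W_2^2;\X,\Y)\gtrsim(n\log^2n)^{-1/k}$.
\end{enumerate}
\end{proposition}

The proof of \eqref{eq:upper} has to use a property that optimal GW couplings have and optimal transport plans lack. It is known that an optimal GW coupling $\gamma$ solves the OT problem obtained by linearizing at $\gamma$~\cite{DLV}, and that negative type makes the objective concave~\cite{ML,SVP,HFV}. Our starting point is that concavity forces $\gamma$ to solve the linearized problem with a quadratic margin. Hence $\gamma$ remains optimal up to $O(t^2)$ when the cost is perturbed by a bilinear form of size $t$ in the Hilbert features. Averaging Kantorovich duality over Gaussian perturbations gives a pointwise statement: a cycle in the support of $\gamma$ along which mass can be rerouted cheaply encloses a small area (Theorem~\ref{thm:area}).

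The following picture motivates the exponent. Suppose that the support contains the four corners of a square of side $\rho$ in $\X\times\Y$, up to errors of size $\delta$. Rerouting mass around the square costs about $\delta\rho$, and the area is $\rho^2$. The area inequality then reads $\rho^4\lesssim\delta\rho$, that is, $\rho\lesssim\delta^{1/3}$. One may thus hope to cover the support by about $\delta^{-k}$ rectangles with sides $\delta$ and $\delta^{1/3}$. Matching samples inside such a rectangle costs $\eps=\delta^{4/3}$, and $\delta^{-k}=\eps^{-3k/4}$.

The difficulty is that a large support need not contain squares, and the area of a longer cycle can vanish by cancellation. We handle this by counting paths, in the manner of the Moore bound for graphs of large girth (see~\cite{AHL}). The area swept by a suitably chosen path with $2L$ steps is close to a tensor of rank at most $L$. The endpoint of the path nearly determines this tensor, and the tensor confines every second step to a neighborhood of an $L$-dimensional subspace. Few paths can therefore share an endpoint, which limits the branching of the support (Lemma~\ref{lem:dichotomy}). Iterating over scales gives the required cover (Theorem~\ref{thm:blocks}).

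For the lower bounds, we use two weighted hypercubes whose coordinates are ordered in opposite ways, as in the digit-reversal construction of van der Corput. We then reduce from tolerant testing of uniformity.

\subsection{Organization}
Section~\ref{sec:prelim} collects background on OT and negative type. Section~\ref{sec:area} presents the area inequality, and Section~\ref{sec:structure} derives the structure of optimal couplings from it. Section~\ref{sec:proofs} proves the main results. The proofs of the auxiliary statements are in Appendices~\ref{app:prelim}--\ref{app:proofs}.

\subsection{Notation}
The measures $\hmu$ and $\hnu$ are the empirical measures of independent i.i.d.\ samples of size $n$. Constants implicit in $\lesssim$ and $\asymp$ depend only on $k$ and $A$, and $\log$ is the natural logarithm. Points of $\X\times\Y$ are written $z=(x,y)$, and functions on either factor are also regarded as functions of $z$. Hilbert spaces are real and separable, $\otimes$ is the Hilbert tensor product, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The \emph{oscillation} of a map on a set is the diameter of the image. A set is \emph{$\rho$-separated} if distinct points are more than $\rho$ apart. For a function $\Delta$ of two variables, $\diam_\Delta B:=\sup_{z,z'\in B}\Delta(z,z')$. Total variation distance is denoted by $\TV$.

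\section{Preliminaries}\label{sec:prelim}

From here through Section~\ref{sec:upper}, the spaces $\X,\Y\in\M(k,A)$ have negative type and $k\ge5$.

\subsection{Background on optimal transport}
For a continuous cost $c$, let $T_c(\mu,\nu)$ and $S_c(\mu,\nu)$ be the minimum and the maximum of $\int c\,d\pi$ over $\pi\in\Pi(\mu,\nu)$. By Kantorovich duality~\cite[Theorem~5.10]{Vil},
\[
S_c(\mu,\nu)=\min\Bigl\{\int\varphi\,d\mu+\int\psi\,d\nu:\ \varphi\in C(\X),\ \psi\in C(\Y),\ \varphi\oplus\psi\ge c\Bigr\}.
\]
If $0\le c\le1$, optimal potentials can be chosen with oscillation at most $1$.

Only finitely many scales occur in any argument below. Down to the finest of them, choose for each $i\ge0$ a minimal $2^{-i-2}$-net of $\X$. Send each point of $\X$ to a nearest point of the finest net, and each net point to a nearest point of the next coarser net, breaking ties in a fixed order. The fibers form nested Borel partitions, whose members at level $i$ have diameter at most $2^{-i}$. For $0<\delta\le1$, a \emph{$\delta$-cell} is a member of the level with $\delta/2<2^{-i}\le\delta$. There are at most
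\[
N_\delta:=A(8/\delta)^k
\]
of them. We do the same in $\Y$. A \emph{vertical $\delta$-strip} is a set $P\times\Y$, and a \emph{horizontal $\delta$-strip} is a set $\X\times P$, where $P$ is a $\delta$-cell. The following is a form of the multiscale matching bound of~\cite{Dud,WB}; see Appendix~\ref{app:prelim}.

\begin{lemma}[Matching]\label{lem:matching}
Let $\gamma\in\cP(\X\times\Y)$ have support $\Gamma$, and let $\Delta$ be a continuous cost on $\Gamma^2$ with $0\le\Delta\le d_Xd_Y$. Let $\cB$ be a finite Borel partition of $\Gamma$ into subsets of $\delta$-strips. Then two independent empirical measures of $\gamma$ satisfy
\[
\E T_\Delta(\widehat\gamma_n,\widehat\gamma_n')\lesssim\sum_{B\in\cB}\gamma(B)\diam_\Delta B+\delta\sqrt{\frac{|\cB|+\delta^{-k}}{n}}.
\]
\end{lemma}

\subsection{The objective on spaces of negative type}
Write $d_X(x,x')=\|U_x-U_{x'}\|^2$ and $d_Y(y,y')=\|V_y-V_{y'}\|^2$. As in~\cite{LOW1}, we center the embeddings so that $\int U\,d\mu=0$ and $\int V\,d\nu=0$. Then $\|U_x\|,\|V_y\|\le1$. For finite signed measures on $\X\times\Y$, set
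\[
c_\pi(x,y):=\int d_X(x,x')d_Y(y,y')\,d\pi(x',y'),\quad Q(\pi,\pi'):=\int c_\pi\,d\pi',\quad M_\pi:=\int U\otimes V\,d\pi.
\]
The form $Q$ is symmetric. With $Q^*(\mu,\nu):=\max_{\pi\in\Pi(\mu,\nu)}Q(\pi,\pi)$, we have
\begin{equation}\label{eq:DQ}
D_2^2(\mu,\nu)=\iint d_X^2\,d\mu\,d\mu+\iint d_Y^2\,d\nu\,d\nu-2Q^*(\mu,\nu).
\end{equation}
If $\chi$ has total mass zero, expanding the two squared norms gives
\begin{equation}\label{eq:expand}
\begin{aligned}
Q(\chi,\chi)={}&4\|M_\chi\|^2+2\int\|U\|^2d\chi\int\|V\|^2d\chi\\
&-4\Bigl\langle\int\|U\|^2V\,d\chi,\int V\,d\chi\Bigr\rangle-4\Bigl\langle\int\|V\|^2U\,d\chi,\int U\,d\chi\Bigr\rangle.
\end{aligned}
\end{equation}
In particular, $Q(\chi,\chi)=4\|M_\chi\|^2$ when both marginals of $\chi$ vanish.

\section{An area inequality for optimal couplings}\label{sec:area}

Fix an optimal coupling $\gamma$ for $D_2(\mu,\nu)$, and let $\Gamma$ be its support. For $\pi\in\Pi(\mu,\nu)$, the inequality $Q(\pi,\pi)\le Q(\gamma,\gamma)$ and \eqref{eq:expand} yield
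\begin{equation}\label{eq:growth}
\int c_\gamma\,d(\pi-\gamma)\le-2\|M_{\pi-\gamma}\|^2.
\end{equation}
Thus $\gamma$ attains $S_{c_\gamma}(\mu,\nu)$. Let $(\varphi,\psi)$ be optimal potentials. The slack $\sigma:=\varphi\oplus\psi-c_\gamma$ is nonnegative and vanishes on $\Gamma$. For $z,z'\in\Gamma$, define the \emph{exchange cost}
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta(z,z')&:=\sigma(x,y')+\sigma(x',y)\\
&=\int\bigl(d_X(x,a)-d_X(x',a)\bigr)\bigl(d_Y(y,b)-d_Y(y',b)\bigr)\,d\gamma(a,b).
\end{aligned}
\end{equation}
The two expressions show that $0\le\Delta\le d_Xd_Y$.

A \emph{closed chain} with $\ell$ steps is a sequence $z_0,z_1,\dots,z_\ell=z_0$, with repetitions allowed. Given Hilbert-valued maps $F$ on $\X$ and $G$ on $\Y$, its \emph{area} is
\[
\Area_{F,G}(z_0,\dots,z_\ell):=\Bigl\|\sum_{i=1}^\ell\bigl(F(x_i)-F(x_{i-1})\bigr)\otimes G(y_{i-1})\Bigr\|.
\]
Adding a constant to $F$ or $G$ does not change the area.

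\begin{theorem}[Area inequality]\label{thm:area}
Let $F=\Lambda_XU$ and $G=\Lambda_YV$, where $\Lambda_X$ and $\Lambda_Y$ are Hilbert--Schmidt operators. For every $t>0$ there is a Borel function $w_t:\Gamma\to[0,\infty]$ with $\int w_t\,d\gamma\le\|\Lambda_X\|_\HS^2\|\Lambda_Y\|_\HS^2$ such that every closed chain in $\Gamma$ satisfies
\begin{equation}\label{eq:area}
\Area_{F,G}(z_0,\dots,z_\ell)\le\frac3t\sum_{i=1}^\ell\Delta(z_{i-1},z_i)+t\sum_{i=1}^\ell w_t(z_i).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:area}. One choice of features is of particular use, because it controls the exchange cost in return. Let $\Lambda_Xh\in L^2(\mu)$ be the function $a\mapsto2\langle h,U_a\rangle$, define $\Lambda_Y$ likewise, and write $F_0=\Lambda_XU$ and $G_0=\Lambda_YV$. Let $e(x):=\int d_X(x,a)\,d\mu(a)\in[0,1]$.

\begin{lemma}[Canonical features]\label{lem:features}
These operators satisfy $\|\Lambda_X\|_\HS^2,\|\Lambda_Y\|_\HS^2\le2$. The maps $F_0$ and $G_0$ are $1$-Lipschitz, and for $z,z'\in\Gamma$,
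\begin{equation}\label{eq:features}
\Delta(z,z')\le|e(x)-e(x')|+\|F_0(x)-F_0(x')\|\,\|G_0(y)-G_0(y')\|.
\end{equation}
\end{lemma}

This is also proved in Appendix~\ref{app:area}. The bound on the Hilbert--Schmidt norms is the reason that no ambient dimension enters our estimates.

\section{Structure of optimal couplings}\label{sec:structure}

\subsection{Sets whose short cycles have small area}
The statements in this subsection are purely geometric, and their proofs are in Appendix~\ref{app:structure}. Let $F$ and $G$ be continuous Hilbert-valued maps on $\X$ and $\Y$ with oscillation at most $1$, and fix an integer $m\ge2$.

A \emph{$(\delta,R)$-column} is a Borel subset of a vertical $\delta$-strip on which $G$ has oscillation at most $R$. A \emph{$(\delta,R)$-row} is a Borel subset of a horizontal $\delta$-strip on which $F$ has oscillation at most $R$. A \emph{$(\delta,R)$-step} is a pair of points that lie in a common $(\delta,R)$-column or row.

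Let $b_\ell(R,\rho)$ be the largest size of a $\rho$-separated subset of $F(\X)$ or of $G(\Y)$ that has diameter at most $R$ and lies within distance $\rho/20$ of an affine subspace of dimension at most $\ell$.

\begin{lemma}\label{lem:flat}
For $0<\rho\le R$, we have $b_\ell(R,\rho)\le(4R/\rho)^\ell$. If $F$ and $G$ are uniformly within $\rho/100$ of $U$ and $V$, then also $b_\ell(R,\rho)\le K_\ell$, where $K_\ell$ is a nondecreasing sequence of absolute constants.
\end{lemma}

Let $L\ge1$ be an integer, let $0<\rho\le R$, and put $\eta=c_{L,m}\rho R$, where $c_{L,m}\in(0,1]$ is the constant provided by the next lemma. A Borel set $E\subset\X\times\Y$ is \emph{$(\delta,R,\rho,L)$-admissible} if
\begin{itemize}
\item[(A1)] $F$ and $G$ have oscillation at most $\eta/R$ on every $\delta$-cell;
\item[(A2)] every closed chain in $E$ made of $4L+1$ steps, each a $(\delta,4LR)$-step, has area at most $\eta$.
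\end{itemize}
Borel subsets of admissible sets are admissible.

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
There is $c_{L,m}\in(0,1]$, depending only on $L$ and $m$, for which the following holds. Let $E$ be $(\delta,R,\rho,L)$-admissible, and suppose that we are given a finite partition of $E$ into $(\delta,R)$-columns and another into $(\delta,R)$-rows. Then there is a Borel partition $E=E'\sqcup E''$ such that
\begin{enumerate}
\item the part of each column in $E'$ splits into at most $b_{L-1}(R,R/(2m))$ $(\delta,R/m)$-columns;
\item the part of each row in $E''$ splits into at most $b_L(R,\rho)N_\delta^{1/L}$ $(\delta,2\rho)$-rows.
\end{enumerate}
The same holds with the roles of rows and columns exchanged.
\end{lemma}

The first alternative shortens a column by a constant factor at a constant price. The second shortens a row all the way to $2\rho$ at once. We apply the first repeatedly and set points aside as soon as the second applies to them.

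\begin{proposition}[Iteration]\label{prop:iterate}
Let $R_j=m^{-j}$ and $1\ge\delta_0\ge\dots\ge\delta_J>0$. Suppose that $E$ is $(\delta_j,R_j,\rho_j,L_j)$-admissible for each $j<J$, and let
\[
H:=\prod_{j<J}b_{L_j-1}\bigl(R_j,R_j/(2m)\bigr).
\]
Then $E$ has a partition consisting of at most $HN_{\delta_J}$ $(\delta_J,R_J)$-columns and, for each $j<J$, at most
\[
2H\,b_{L_j}(R_j,\rho_j)\,N_{\delta_j}^{1+1/L_j}
\]
sets that are $(\delta_j,2\rho_j)$-columns or rows.
\end{proposition}

\subsection{Block decomposition}
Theorem~\ref{thm:area} makes the sublevel sets of $w_t$ admissible at suitable scales. This gives the structural result from which the upper bound follows.

\begin{theorem}[Block decomposition]\label{thm:blocks}
There are $s=s(k)\in(0,s_k)$ and $\eps_0=\eps_0(k,A)>0$ with the following property. For every $0<\eps\le\eps_0$, there are $\delta\in(0,1]$ and a finite Borel partition $\cB$ of $\Gamma$ into subsets of $\delta$-strips such that
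\begin{equation}\label{eq:blocks}
\sum_{B\in\cB}\gamma(B)\diam_\Delta B\lesssim\eps\log(1/\eps),
\qquad
\delta^2\bigl(|\cB|+\delta^{-k}\bigr)\lesssim\eps^{2-s}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:blocks}. The term $\frac34k+\frac94\log k$ in $s_k$ comes from the canonical features. The term $k-\frac15$ comes from finite-rank projections of $U$ and $V$.

\subsection{Further remarks}
\begin{remark}[The unsquared distance]
Since $|a-b|\le|a^2-b^2|/b$ for $a\ge0$ and $b>0$, the bound \eqref{eq:upper} gives $\E|D_2(\hmu,\hnu)-D_2(\mu,\nu)|\le Cn^{-1/s_k}/D_2(\mu,\nu)$ whenever $D_2(\mu,\nu)>0$.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:main} determines the exponent up to an additive $O(\log k)$. It does not give its exact value for a fixed $k$, and the second term in $s_k$ is the smaller one only from about $k=32$ on. The covering hypothesis is used for both spaces. The sets in the lower bounds depend on $n$, and their ambient dimension grows with $n$, so faster rates are not excluded in a fixed ambient dimension.
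\end{remark}

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:compare}}\label{sec:proofs}

\subsection{Proof of upper bound}\label{sec:upper}
Since $0\le D_2^2\le1$, we may assume that $n$ is large.

\subsubsection*{Step 1: Reduction to the bias}
Replacing one observation changes $D_2^2(\hmu,\hnu)$ by at most $2/n$. By the Efron--Stein inequality, its standard deviation is $O(n^{-1/2})$. The two marginal terms in \eqref{eq:DQ} have bias $O(1/n)$. It therefore suffices to bound $|\E Q^*(\hmu,\hnu)-Q^*(\mu,\nu)|$.

\subsubsection*{Step 2: Bounding $\E Q^*(\hmu,\hnu)$ from above}
Let $\mathcal C:=\{c_\pi:\pi\in\cP(\X\times\Y)\}$ and
\[
\Xi:=\sup_{c\in\mathcal C}\bigl[S_c(\hmu,\hnu)-S_c(\mu,\nu)\bigr].
\]
Because this supremum is one-sided, its rate of decay does not deteriorate with $k$.

\begin{lemma}\label{lem:onesided}
For $n\ge2$, we have $\E\Xi\lesssim n^{-1/4}\log n$.
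\end{lemma}

The proof is in Appendix~\ref{app:proofs}. Let $\widehat\pi$ attain $Q^*(\hmu,\hnu)$. Applying the definition of $\Xi$ first to $c_{\widehat\pi}$ and then to $c_\pi$, we find $\pi,\pi'\in\Pi(\mu,\nu)$ with
\[
Q(\widehat\pi,\widehat\pi)\le Q(\widehat\pi,\pi)+\Xi\le Q(\pi',\pi)+2\Xi.
\]
Since $Q(\pi-\pi',\pi-\pi')\ge0$, we have $Q(\pi',\pi)\le Q^*(\mu,\nu)$. This is the tightness of the bilinear relaxation, as in~\cite{SVP}. Hence
\begin{equation}\label{eq:above}
\E Q^*(\hmu,\hnu)-Q^*(\mu,\nu)\lesssim n^{-1/4}\log n.
\end{equation}

\subsubsection*{Step 3: Bounding $\E Q^*(\hmu,\hnu)$ from below}
Now let $\widehat\pi$ attain $T_\sigma(\hmu,\hnu)$, and put $\chi=\widehat\pi-\gamma$. Since $c_\gamma=\varphi\oplus\psi-\sigma$,
\begin{align*}
Q^*(\hmu,\hnu)-Q^*(\mu,\nu)&\ge2\int c_\gamma\,d\chi+Q(\chi,\chi)\\
&=2\int\varphi\,d(\hmu-\mu)+2\int\psi\,d(\hnu-\nu)-2T_\sigma(\hmu,\hnu)+Q(\chi,\chi).
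\end{align*}
The first two terms have mean zero. By \eqref{eq:expand},
\[
Q(\chi,\chi)\ge-2\Bigl|\int\|U\|^2d(\hmu-\mu)\Bigr|-8\Bigl\|\int U\,d\hmu\Bigr\|-8\Bigl\|\int V\,d\hnu\Bigr\|,
\]
and each term on the right has expectation $O(n^{-1/2})$.

We can realize $\hmu$ as the first marginal of $\widehat\gamma_n$, and $\hnu$ as the second marginal of an independent copy $\widehat\gamma_n'$. As $\sigma(x,y')\le\Delta(z,z')$, we get $T_\sigma(\hmu,\hnu)\le T_\Delta(\widehat\gamma_n,\widehat\gamma_n')$. Apply Theorem~\ref{thm:blocks} with $\eps=n^{-1/s}$, followed by Lemma~\ref{lem:matching}. This gives
\begin{equation}\label{eq:below}
Q^*(\mu,\nu)-\E Q^*(\hmu,\hnu)\lesssim n^{-1/s}\log n+n^{-1/2}.
\end{equation}

\subsubsection*{Step 4: Conclusion}
We have $s<s_k$ and $4<s_k$. The right sides of \eqref{eq:above} and \eqref{eq:below} are therefore $O(n^{-1/s_k})$, which proves \eqref{eq:upper}. \qed

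\subsection{Proof of lower bounds}
As in~\cite{NWR,KW}, we reduce from a testing problem. We use the following case of the lower bound of Canonne, Jain, Kamath and Li for tolerant testing of uniformity.

\begin{lemma}[\cite{CJKL}]\label{lem:test}
There are absolute constants $c_0,c_1>0$ with the following property. Let $u$ be uniform on $N\ge2$ points, and let $0<\tau\le c_0/2$. Any test that distinguishes $\TV(p,u)\le\tau$ from $\TV(p,u)\ge c_0$ with error probability at most $1/10$ needs at least $c_1\tau N/\log N$ samples from $p$.
\end{lemma}

Suppose that the values of a functional under the second hypothesis exceed those under the first by at least $g$. By Markov's inequality, an estimator with risk at most $g/20$ yields such a test. The minimax risk is therefore at least $g/20$ whenever $n<c_1\tau N/\log N$.

Put $\theta:=2^{-1/k}$, and fix $\kappa=\kappa(k)>0$ with $\kappa^2\sum_{i\ge1}\theta^{2i}\le10^{-4}$. Consider a cube $\prod_i\{\pm h_i\}$ whose coordinates can be ordered so that $0<h_i\le\kappa\theta^i$. In both the Euclidean and the supremum norm, it lies within distance $1/100$ of the origin. Fixing its first $l$ signs leaves a set of diameter at most $\theta^l$. It can therefore be covered by $2r^{-k}$ balls of radius $r$, for every $r\le1$.

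\subsubsection*{Step 1: The Wasserstein distance}
For $\xi\in\{\pm1\}^J$, let $x(\xi)=(\kappa\theta^j\xi_j)_{j\le J}$ and $y(\xi)=(\kappa\theta^{J+1-j}\xi_j)_{j\le J}$. With $\omega=\kappa^2\theta^{J+1}$,
\[
\|x(\xi)-y(\xi')\|^2=D_0+4\omega\,\#\{j:\xi_j\ne\xi_j'\}
\]
for a constant $D_0$. Hence $W_2^2(x_\sharp p,y_\sharp u)-D_0$ lies between $4\omega\TV(p,u)$ and $4\omega J\,\TV(p,u)$. Take $\tau=c_0/(2J)$, and choose $N=2^J\asymp n\log^2n$ with a sufficiently large constant. The risk is then $\gtrsim\omega\asymp N^{-1/k}$, which proves Proposition~\ref{prop:compare}(2).

\subsubsection*{Step 2: Construction for GW}
A GW coupling could undo the reversal of coordinates in Step 1. To prevent this we add anchor atoms, a device also used in~\cite{LOW2}. We also add coordinates common to both spaces, which weaken the interaction between points of the cube. The following applies to both norms.

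Let $I\ge1$ and $J\ge2$. Choose positive numbers $a_j,b_j$ such that
\begin{equation}\label{eq:ab}
a_j\le\theta^{I+j},\qquad b_j\le\theta^{I+J+1-j},\qquad\omega:=\kappa^2a_jb_j\ \text{ does not depend on }j\le J.
\end{equation}
For $\zeta\in\{\pm1\}^I$ and $\xi\in\{\pm1\}^J$, define points of $\R^I\times\R^J$ by
\[
x(\zeta,\xi)=\kappa\bigl((\theta^i\zeta_i)_i,(a_j\xi_j)_j\bigr),\qquad
y(\zeta,\xi)=\kappa\bigl((\theta^i\zeta_i)_i,(b_j\xi_j)_j\bigr),\qquad
o_j=(0,j\mathbf e_j),
\]
where $\mathbf e_1,\dots,\mathbf e_J$ is the standard basis. Let $\X$ consist of the points $x(\zeta,\xi)$ and the anchors $o_1,\dots,o_J$, and define $\Y$ likewise. Give $o_j$ the label $j$, and give the points of the cubes the label $0$. Put $o_0=0$.

Let $p$ be a law on $\{\pm1\}^J$ that is invariant under $\xi\mapsto-\xi$. Such laws correspond to arbitrary laws on $N=2^{J-1}$ points, with the same total variation distances. Let $\mu_p$ give mass $1/(2J)$ to each anchor and mass $1/2$ to the law of $x(\zeta,\xi)$, where $\zeta$ is uniform and independent of $\xi\sim p$. Define $\nu$ in the same way from $y$ and the uniform law $u$. Samples from $\mu_p$ and $\nu$ can be simulated from samples from $p$.

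\subsubsection*{Step 3: Optimal couplings preserve labels}
Let $\bar e_i=\frac12\|o_i\|+\frac1{2J}\sum_{j=1}^J\|o_i-o_j\|$. In both norms, $\|o_{i+1}-o_j\|\ge\|o_i-o_j\|$ for $j\notin\{i,i+1\}$, and it follows that $\bar e_{i+1}-\bar e_i\ge1/4$ for $0\le i<J$. In either space, the mean distance from a point with label $i$ is within $0.02$ of $\bar e_i$.

Suppose that a coupling gives mass $v>0$ to pairs $(x,y)$ with different labels. By Jensen's inequality, these pairs contribute at least $(0.21)^2v$ to the objective. The two marginals of this part of the coupling give the same mass to each label, so they can be recoupled in a way that preserves labels. After this change, the terms of the objective that involve the recoupled part total at most $2v(0.04)^2$, and the other terms are unchanged. The objective has decreased, so the coupling was not optimal.

\subsubsection*{Step 4: Comparison with total variation}
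The norm is constant on each cube, so the distance to $o_j$ depends only on $\xi_j$. In both norms we can write
\[
\|x(\zeta,\xi)-o_j\|=A_j-\alpha_j\xi_j,\qquad\|y(\zeta,\xi)-o_j\|=B_j-\beta_j\xi_j,
\]
with $\alpha_j\ge\kappa a_j/2$ and $\beta_j\ge\kappa b_j/2$. In the Euclidean case this holds because the two values of $\|x-o_j\|$ are at most $j+1/100$ and their squares differ by $4j\kappa a_j$. For any coupling of $\xi\sim p$ and $\xi'\sim u$, both signs have mean zero, and so
\[
\E(A_j-\alpha_j\xi_j-B_j+\beta_j\xi_j')^2=(A_j-B_j)^2+(\alpha_j-\beta_j)^2+4\alpha_j\beta_j\,\mathbb P(\xi_j\ne\xi_j').
\]
Set $D_0=\frac1{2J}\sum_j[(A_j-B_j)^2+(\alpha_j-\beta_j)^2]$. With all signs independent and uniform, let
\[
\mathcal E:=\E\bigl(\|x(\zeta,\xi)-x(\zeta',\xi')\|-\|y(\zeta,\xi)-y(\zeta',\xi')\|\bigr)^2.
\]
Then
\begin{equation}\label{eq:sandwich}
\frac{\omega}{2J}\TV(p,u)\le D_2^2(\mu_p,\nu)-D_0\le\mathcal E+4J^2\,\TV(p,u).
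\end{equation}
For the left inequality, use Step 3 and keep only the terms involving one anchor and one point of the cube. For the right inequality, first take $p=u$ and couple points with equal signs. Then pass to $p$ by changing the coupling on mass $\TV(p,u)/2$, noting that all distances are at most $2J$.

Finally, scale both spaces by $1/(2J^2)$. Their diameters become at most $1/J$, and for $r<1/J$ their covering numbers are at most $J+2r^{-k}\le3r^{-k}$. Hence they belong to $\M(k,A)$. If $\mathcal E=o(\omega/J)$, then \eqref{eq:sandwich} and Lemma~\ref{lem:test} with $\tau=c_0\omega/(32J^3)$ give
\begin{equation}\label{eq:risk}
\mathcal R_n(D_2^2;\X,\Y)\gtrsim\omega J^{-5}\qquad\text{whenever }n\le c_2\,\omega2^JJ^{-4},
\end{equation}
for an absolute constant $c_2>0$.

\subsubsection*{Step 5: Choice of parameters}
Let $q$ be a large integer. In the Euclidean case, put $\eps=\theta^{4q}$, $I=\lceil3q/k\rceil\le q$, $J=3q-I$, and
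\[
a_j=J^{-2}\theta^{\max(I+j,q)},\qquad b_j=J^{-2}\theta^{4q+1-\max(I+j,q)}.
\]
Then \eqref{eq:ab} holds with $\omega\asymp J^{-4}\eps$, and $a_j,b_j\le J^{-2}\theta^q$. The projections of the two cubes to $\R^J$ thus have diameter at most $h:=2\kappa J^{-3/2}\theta^q$. If two points are at distance $Z$ in the first $I$ coordinates, the two distances in $\mathcal E$ differ by at most $\min\{h,h^2/Z\}$. The first disagreement of $\zeta$ and $\zeta'$ occurs at $i$ with probability $2^{-i}$, and then $Z\ge2\kappa\theta^i$. Since $k>2$,
\[
\mathcal E\lesssim2^{-I}h^2+h^4\sum_{i\ge1}2^{-i}\theta^{-2i}\lesssim\eps^{5/4}+J^{-6}\eps=o(\omega/J).
\]
Moreover, $2^J\asymp\eps^{-3(k-1)/4}$. By \eqref{eq:risk}, the risk is at least $\eps^{1+o(1)}$ for $n$ up to $\eps^{-(3k/4-7/4)+o(1)}$. Given $n$, take the smallest $q$ for which \eqref{eq:risk} applies. The risk is then at least $n^{-1/(3k/4-7/4)+o(1)}$, and the ambient dimension is $3q\asymp\log n$. This proves \eqref{eq:lower}.

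For the supremum norm, put $\eps=\theta^q$, $I=\lceil5q/(4k)\rceil$ and $J=q-2I-1$, and take equality in \eqref{eq:ab}. Then $\omega\asymp\eps$. The two distances in $\mathcal E$ coincide unless $\zeta=\zeta'$, so $\mathcal E\le2^{-I}\le\eps^{5/4}$. Now $2^J\asymp\eps^{-(k-5/2)}$, and \eqref{eq:risk} gives risk at least $n^{-1/(k-7/2)+o(1)}$. This proves Proposition~\ref{prop:compare}(1). \qed

\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:matching}}
Assign to each block of $\cB$ one $\delta$-strip that contains it, and merge the blocks assigned to the same strip. Then merge repeatedly along the nested partitions, keeping the two orientations apart, and finally merge everything. This produces a sequence of coarsenings of $\cB$. The one at scale $2^{-i}$ has $\lesssim2^{ik}$ members, each of $\Delta$-diameter at most $2^{-i}$.

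Match as much mass of $\widehat\gamma_n$ and $\widehat\gamma_n'$ as possible within each block, then as much of the remainder as possible within each member of the next partition, and so on. The first round has expected cost at most $\sum_B\gamma(B)\diam_\Delta B$. After the round for a partition $\mathcal T$, the unmatched mass is $\frac12\sum_{B\in\mathcal T}|\widehat\gamma_n(B)-\widehat\gamma_n'(B)|$, whose expectation is at most $\sqrt{|\mathcal T|/n}$. The later rounds thus have expected cost
\[
\lesssim\delta\sqrt{|\cB|/n}+\sum_{i\ge0:\,2^{-i}>\delta/2}2^{-i}\sqrt{2^{ik}/n}.
\]
Since $k>2$, the last sum is $\lesssim\delta\sqrt{\delta^{-k}/n}$. \qed

\section{Proofs for Section~\ref{sec:area}}\label{app:area}

\subsection{Proof of Theorem~\ref{thm:area}}
\emph{Step 1: Perturbing the cost.}
Let $\Lambda=\Lambda_X\otimes\Lambda_Y$, which we may assume to be nonzero. Let $\Theta=\sum_ig_i\Lambda^*\mathbf e_i$, where the $g_i$ are independent standard Gaussians and $(\mathbf e_i)$ is an orthonormal basis of the target of $\Lambda$. Then $\Theta\ne0$ almost surely, and $\E\|\Theta\|^2=\|\Lambda_X\|_\HS^2\|\Lambda_Y\|_\HS^2$. For each fixed tensor $Z$, the variable $\langle\Theta,Z\rangle$ is centered Gaussian with variance $\|\Lambda Z\|^2$.

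Put $h_\Theta(x,y)=\langle\Theta,U_x\otimes V_y\rangle$. By \eqref{eq:growth}, every $\pi\in\Pi(\mu,\nu)$ satisfies
\[
\int(c_\gamma+th_\Theta)\,d(\pi-\gamma)\le t\|\Theta\|\|M_{\pi-\gamma}\|-2\|M_{\pi-\gamma}\|^2\le\frac{t^2\|\Theta\|^2}8.
\]
By duality, there are continuous $\varphi_\Theta,\psi_\Theta$ such that
\[
\sigma_\Theta:=\varphi_\Theta\oplus\psi_\Theta-c_\gamma-th_\Theta\ge0,\qquad\int\sigma_\Theta\,d\gamma\le\frac{t^2\|\Theta\|^2}4.
\]
The relaxed constant allows us to take the pair from a fixed countable dense subset of $C(\X)\times C(\Y)$. Taking the first pair that works makes $\sigma_\Theta(z)$ jointly measurable. Define $w_t(z):=3t^{-2}\E\sigma_\Theta(z)$. By Tonelli's theorem, $\int w_t\,d\gamma\le\E\|\Theta\|^2$.

\emph{Step 2: Summing along a chain.}
Fix a closed chain in $\Gamma$, and let $Z=\sum_i(U_{x_i}-U_{x_{i-1}})\otimes V_{y_{i-1}}$, so that its area is $\|\Lambda Z\|$. The potentials cancel around the chain and $\sigma$ vanishes on $\Gamma$. Therefore
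\[
0\le\sum_i\s igma_\Theta(x_i,y_{i-1})=\sum_i\sigma_\Theta(z_i)+\sum_i\sigma(x_i,y_{i-1})-t\langle\Theta,Z\rangle.
\]
Both sums on the right are nonnegative, and $\sigma(x_i,y_{i-1})\le\Delta(z_{i-1},z_i)$. Hence
\[
t\langle\Theta,Z\rangle_+\le\sum_i\sigma_\Theta(z_i)+\sum_i\Delta(z_{i-1},z_i).
\]
Take expectations, and use $\E\langle\Theta,Z\rangle_+=\|\Lambda Z\|/\sqrt{2\pi}\ge\|\Lambda Z\|/3$. This gives \eqref{eq:area}. \qed

\subsection{Proof of Lemma~\ref{lem:features}}
Since $U$ is centered, $\|\Lambda_X\|_\HS^2=4\int\|U\|^2d\mu=2\iint d_X\,d\mu\,d\mu\le2$, and
\[
d_X(x,\cdot)-d_X(x',\cdot)=\bigl(e(x)-e(x')\bigr)-\bigl(F_0(x)-F_0(x')\bigr)\quad\text{in }L^2(\mu).
\]
This is the decomposition into a constant and a function of mean zero. The left side is bounded by $d_X(x,x')$ in absolute value, so $F_0$ is $1$-Lipschitz. The same applies in $\Y$. Insert the two decompositions into \eqref{eq:Delta}. The cross terms vanish, the product of the constants is at most $|e(x)-e(x')|$, and the Cauchy--Schwarz inequality bounds the remaining term. \qed

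\section{Proofs for Section~\ref{sec:structure}}\label{app:structure}

\subsection{Proof of Lemma~\ref{lem:flat}}
The projections of the points to the subspace are $0.9\rho$-separated and lie in a ball of radius $R$. Comparing volumes, there are at most $(1+2R/(0.9\rho))^\ell\le(4R/\rho)^\ell$ of them.

The second bound is a robust form of the fact that a large set in $\R^\ell$ determines a large angle (see~\cite{EF}). Consider points of $F(\X)$ as in the definition of $b_\ell$, and let $U_1,U_2,\dots$ be corresponding values of $U$. They are $0.98\rho$-separated and lie within $0.06\rho$ of the subspace. Each difference $U_j-U_i$ therefore makes an angle of less than $10^\circ$ with its projection.

Divide the unit sphere of $\R^\ell$ into finitely many parts of angular diameter at most $60^\circ$. Color each pair $i<j$ by the part containing the direction of the projection of $U_j-U_i$. By Ramsey's theorem, among more than $K_\ell$ points there is a monochromatic triple $i<j<l$. Then $\langle U_j-U_i,U_l-U_j\rangle>0$, that is,
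\[
\|U_l-U_i\|^2>\|U_l-U_j\|^2+\|U_j-U_i\|^2.
\]
This contradicts the triangle inequality for $d_X$. The argument for $G$ is the same. \qed

\subsection{Proof of Lemma~\ref{lem:dichotomy}}
Write $b=b_L(R,\rho)$. Call a set \emph{flat} if its image under $G$ lies within $R/(40m)$ of an affine subspace of dimension at most $L-1$. Call it \emph{small} if every $\rho$-separated subset of its image under $F$ has at most $bN_\delta^{1/L}$ points.

We claim that every nonempty $E_0\subset E$ meets some column in a nonempty flat set, or meets some row in a nonempty small set. Suppose not. In Steps 1--3, restrict all rows and columns to $E_0$ and discard the empty ones. In each row, mark $K:=\lfloor bN_\delta^{1/L}\rfloor+1$ points whose $F$-values are pairwise more than $\rho$ apart.

\emph{Step 1: Constructing paths.}
Fix $z_0\in E_0$. We build paths $z_0,z_1,\dots,z_{2L}$ as follows. Given $z_0,\dots,z_{2i-2}$, choose $z_{2i-1}$ in the column of $z_{2i-2}$, by a fixed rule, so that $g_i:=G(z_{2i-1})-G(z_0)$ satisfies
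\begin{equation}\label{eq:height}
\operatorname{dist}\bigl(g_i,\operatorname{span}(g_1,\dots,g_{i-1})\bigr)>\frac R{40m}.
\end{equation}
This is possible because the column is not flat. Then let $z_{2i}$ be any marked point in the row of $z_{2i-1}$, and put $f_i:=F(z_{2i})-F(z_{2i-1})$. There are $K^L$ such paths. By (A1) and $\eta/R\le R$, every step changes $G$ by at most $R$. Thus $\|G-G(z_0)\|\le2LR$ along each path.

\emph{Step 2: Paths with nearby endpoints.}
Take two paths, the second written with primes, that end in the same vertical $\delta$-strip. Follow the first, step to the end of the second, and return along the second. This is a closed chain of $4L+1$ steps, each a $(\delta,4LR)$-step. By (A2), its area is at most $\eta$.

Compute the area with $G-G(z_0)$ in place of $G$. The row steps of the first path contribute $f_i\otimes g_i$. Those of the second contribute $-f_i'\otimes g_i'$, with an error of at most $R\cdot\eta/R=\eta$ each. Each of the other $2L+1$ steps stays in a vertical strip, and contributes at most $(\eta/R)\cdot2LR$ in norm. Hence
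\begin{equation}\label{eq:tensor}
\Bigl\|\sum_{i=1}^Lf_i\otimes g_i-\sum_{i=1}^Lf_i'\otimes g_i'\Bigr\|\le\bigl(1+L+2L(2L+1)\bigr)\eta\le8L^2\eta.
\end{equation}

\emph{Step 3: Counting.}
Fix the primed path, and let $P$ be the projection onto the orthogonal complement of $W':=\operatorname{span}(f_1',\dots,f_L')$. By \eqref{eq:tensor}, $\|\sum_iPf_i\otimes g_i\|\le8L^2\eta$. Contract the second factor with the $i$th vector in the Gram--Schmidt orthonormalization of $g_1,\dots,g_L$. Using \eqref{eq:height}, we get
\[
\frac R{40m}\|Pf_i\|\le8L^2\eta+2LR\sum_{j>i}\|Pf_j\|.
\]
Backward induction on $i$ gives $\|Pf_i\|\le C_{L,m}\eta/R$, where $C_{L,m}\ge1$ depends only on $L$ and $m$. We define $c_{L,m}:=1/(20C_{L,m})$.

Then $F(z_{2i})$ lies within $\rho/20$ of the affine subspace $F(z_{2i-1})+W'$. Given the earlier points of the path, this leaves at most $b$ choices for the marked point $z_{2i}$. So at most $b^L$ paths end in any one vertical strip, and $K^L\le b^LN_\delta$. This contradicts the definition of $K$ and proves the claim.

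\emph{Step 4: Removing rows and columns.}
Start with $E_0=E$. While $E_0$ is nonempty, use the claim either to move the flat remainder of a column from $E_0$ to $E'$, or to move the small remainder of a row from $E_0$ to $E''$. Each row and column is selected at most once, so the process ends. The resulting sets are Borel. Every column meets $E'$ in a flat set, and every row meets $E''$ in a small set.

For a flat part of a column, take a maximal $R/(2m)$-separated subset of its image under $G$. It has at most $b_{L-1}(R,R/(2m))$ points, and the balls of radius $R/(2m)$ around them give the splitting in (1). For a small part of a row, a maximal $\rho$-separated subset of its image under $F$ gives (2).

Summation by parts shows that exchanging $F$ and $G$ in the definition of area has the same effect as reversing the chain. Admissibility is therefore symmetric in the two factors, which gives the last assertion. \qed

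\subsection{Proof of Proposition~\ref{prop:iterate}}
Let $H_j\le H$ be the product of the first $j$ factors of $H$. At stage $j$ we maintain a Borel set $E_j\subset E$, with a partition into $(\delta_j,R_j)$-columns and another into $(\delta_j,R_j)$-rows. There will be at most $H_j$ columns for each vertical $\delta_j$-strip and at most $H_j$ rows for each horizontal one. For $E_0=E$, intersect $E$ with the strips.

Apply Lemma~\ref{lem:dichotomy} to $E_j$, and set aside the pieces of $E''$. Apply it again to $E'$, with the roles exchanged and with the unsplit rows and columns restricted to $E'$. Again set aside the pieces given by the second alternative, and let $E_{j+1}$ be what remains. Each application sets aside at most $H_jN_{\delta_j}\cdot b_{L_j}(R_j,\rho_j)N_{\delta_j}^{1/L_j}$ pieces.

On $E_{j+1}$, both the columns and the rows split as in the first alternative. Intersecting the pieces with the $\delta_{j+1}$-strips gives the partitions for stage $j+1$, because the cells are nested. At stage $J$, keep the columns of $E_J$. \qed

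\subsection{Proof of Theorem~\ref{thm:blocks}}\label{app:blocks}
We prove \eqref{eq:blocks} with some $s<\frac34k+\frac94\log k$ when $k>12$, and with some $s<k-\frac15$ for all $k\ge5$. This suffices, since $s_k=k-\frac15$ for $5\le k\le12$. Throughout, $\eps$ is sufficiently small.

\subsubsection*{Proof of the first bound}
\emph{Step 1: Scales.}
Let $k>12$, and fix $m=m(k)$ so large that
\begin{equation}\label{eq:m}
\frac94\cdot\frac{\log(8m)}{\log m}\log\frac k{12}<\frac94\log\frac k{12}+\frac14.
\end{equation}
Define $u_j$ by $R_j=m^{-j}=\eps^{(1-u_j)/4}$, and let $J$ be the first index with $u_J\le12/k$. Then $J\lesssim\log(1/\eps)$, and $u_J\to12/k$ as $\eps\to0$. In particular, $R_J\ge\eps^{1/4}$. Fix $c>0$ with $80k^2\sqrt c\le\min_{L\le k}c_{L,m}$. For $j<J$, put
\[
L_j=\Bigl\lceil\frac9{u_j}\Bigr\rceil\le k,\qquad\rho_j=\Bigl(\frac\eps{R_j}\Bigr)^{1/3},\qquad\delta_j=c\rho_j^2R_j,\qquad t_j=\sqrt{\delta_jR_j}=\sqrt c\,\rho_jR_j,
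\]
and put $\delta_J=c\eps/R_J$. The inequality $R_J\ge\eps^{1/4}$ implies that $\delta_0\ge\dots\ge\delta_J$, that $\rho_j\le R_j$, and that $t_j^2\ge\delta_j\rho_j=c\eps$.

\emph{Step 2: Admissibility.}
Apply Theorem~\ref{thm:area} to $F_0$ and $G_0$, and let $w=1+\sum_{j<J}w_{t_j}$. By Lemma~\ref{lem:features}, $\int w\,d\gamma\le1+4J$. Partition $\{w\le1/\eps\}$ into $\lesssim\eps^{-1}\log(1/\eps)$ Borel sets, on each of which $e$ has oscillation at most $c\eps$ and $W/2<w\le W$ for some $W\in\{1,2,4,\dots\}$.

Fix one such set $E$, and use the $1$-Lipschitz maps $F=F_0/\sqrt W$ and $G=G_0/\sqrt W$. By \eqref{eq:features}, for $z,z'\in E$,
\begin{equation}\label{eq:layer}
\Delta(z,z')\le c\eps+W\|F(z)-F(z')\|\,\|G(z)-G(z')\|.
\end{equation}
Hence a $(\delta_j,4L_jR_j)$-step in $E$ has exchange cost at most $5L_jWt_j^2$. By \eqref{eq:area} with $t=t_j$, a closed chain of $4L_j+1\le5L_j$ such steps satisfies
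\[
\Area_{F,G}=\frac{\Area_{F_0,G_0}}W\le(75L_j^2+5L_j)t_j\le c_{L_j,m}\rho_jR_j.
\]
This is (A2), and (A1) follows from $\delta_j\le c_{L_j,m}\rho_j$. Proposition~\ref{prop:iterate} therefore applies to $E$.

\emph{Step 3: Cost of the blocks.}
Let $\delta=\delta_0=c\eps^{2/3}$. Let $\cB$ consist of the pieces of all the sets $E$, together with the intersections of $\{w>1/\eps\}$ with the vertical $\delta$-strips. By \eqref{eq:layer}, a piece of $E$ has $\Delta$-diameter at most $3W\eps$. Since also $\Delta\le1$, every $B\in\cB$ satisfies $\diam_\Delta B\le6\eps\inf_Bw$. Integrating gives the first bound in \eqref{eq:blocks}.

\emph{Step 4: Number of blocks.}
For $j<J$, we have $\delta_j=c\eps^{\frac34(1-u_j/9)}$ and $R_j/\rho_j=\eps^{-u_j/3}$. We also have $9\le L_ju_j\le10$. Using the first part of Lemma~\ref{lem:flat},
\[
N_{\delta_j}^{1+1/L_j}\lesssim\eps^{-\frac34k(1-u_j/9)(1+u_j/9)}\le\eps^{-3k/4},\qquad b_{L_j}(R_j,\rho_j)\lesssim\eps^{-10/3}.
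\]
At the last stage, $N_{\delta_J}\lesssim\eps^{-k(3+u_J)/4}\le\eps^{-3k/4-3}$. Since $L_j-1\le9/u_j$ and $u_j-u_{j+1}=4\log m/\log(1/\eps)$,
\[
\frac{\log H}{\log(1/\eps)}\le\frac94\cdot\frac{\log(8m)}{\log m}\sum_{j<J}\frac{u_j-u_{j+1}}{u_j}\le\frac94\cdot\frac{\log(8m)}{\log m}\log\frac1{u_J}.
\]
By \eqref{eq:m}, this is at most $\frac94\log(k/12)+\frac14$. Summing over the stages and over the sets $E$ gives
\[
|\cB|+\delta^{-k}\lesssim\log^2(1/\eps)\;\eps^{-\left(\frac34k+\frac94\log\frac k{12}+\frac14+\frac{10}3+1\right)}.
\]
Now $\delta^2\le\eps^{2-2/3}$ and $\frac14+\frac{10}3+1+\frac23=5.25$, whereas $\frac94\log12>5.59$. The second bound in \eqref{eq:blocks} therefore holds with $s=\frac34k+\frac94\log k-\frac14$.

\subsubsection*{Proof of the second bound}
Fix integers $L\ge400k$ and $m\ge\max\{2,K_L^{400}\}$, and fix $c>0$ with $20L\sqrt c\le c_{L,m}$. Put
\[
r=\eps^{1/(2k+4)},\qquad\rho=\sqrt r,\qquad\delta=cr^{2k+3},\qquad W=r^{-2k-1},\qquad t=\sqrt{\delta/W}.
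\]
Let $\Lambda_X$ be the orthogonal projection onto the span of the values of $U$ on a minimal $r/(200m)^2$-net of $\X$, and define $\Lambda_Y$ likewise. Then $\|\Lambda_X\|_\HS^2,\|\Lambda_Y\|_\HS^2\lesssim r^{-k}$. The maps $F=\Lambda_XU$ and $G=\Lambda_YV$ have oscillation at most $1$, and are uniformly within $\rho/(200m)$ of $U$ and $V$. Apply Theorem~\ref{thm:area} to them, and let $E=\{w_t\le W\}$. By Markov's inequality, $\gamma(\Gamma\setminus E)\lesssim r$.

Let $J$ be the first index with $R_J<\rho$. Any step inside a $\delta$-strip has exchange cost at most $\delta$. By \eqref{eq:area}, a closed chain in $E$ of $4L+1$ such steps has area at most
\[
20L\sqrt{W\delta}=20L\sqrt c\,r\le c_{L,m}\rho R_j\qquad(j<J).
\]
Moreover, $F$ and $G$ have oscillation at most $\sqrt\delta\le c_{L,m}\rho$ on $\delta$-cells. Thus $E$ is $(\delta,R_j,\rho,L)$-admissible for all $j<J$. Apply Proposition~\ref{prop:iterate} with $\delta_0=\dots=\delta_J=\delta$. Complete the resulting partition to $\cB$ by intersecting $\Gamma\setminus E$ with the vertical $\delta$-strips.

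Each piece of $E$ has diameter at most $\delta$ in one factor and at most $(2.01\rho)^2\le5r$ in the other. Its $\Delta$-diameter is therefore at most $5\delta r$. The remaining blocks have $\Delta$-diameter at most $\delta$ and total mass $\lesssim r$. Since $\delta r\le\eps$, the first bound in \eqref{eq:blocks} follows.

By the second part of Lemma~\ref{lem:flat}, every factor $b_\ell$ in Proposition~\ref{prop:iterate} is at most $K_L$. As $J\le1+\log(1/\rho)/\log m$, we have $K_L^J\lesssim\rho^{-1/400}\le\delta^{-1/400}$. Hence
\[
|\cB|\lesssim(J+1)K_L^{J+1}\delta^{-k-k/L}\lesssim\delta^{-k-1/100}.
\]
Since $\delta\asymp\eps^{(2k+3)/(2k+4)}$, the second bound in \eqref{eq:blocks} holds with
\[
s=k-\frac{k-2}{2k+4}+\frac1{100}\le k-\frac3{14}+\frac1{100}<k-\frac15.
\]
This completes the proof. \qed

\section{Proofs for Section~\ref{sec:proofs}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:onesided}}
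We cover $\mathcal C$ by Maurey's sampling argument. For $0<\eps\le1/2$, let $\mathcal N$ be the product of minimal $\eps$-nets of $\X$ and $\Y$, so that $\log|\mathcal N|\lesssim\log(1/\eps)$. Let $\pi\in\cP(\X\times\Y)$. By Hoeffding's inequality and a union bound, there is an empirical measure $\pi'$ of $q=\lceil\eps^{-2}\log(4|\mathcal N|)\rceil$ points with $|c_\pi-c_{\pi'}|\le\eps$ on $\mathcal N$.

The kernel $d_X(x,x')d_Y(y,y')$ is $1$-Lipschitz in each of its four variables. Moving the atoms of $\pi'$ to $\mathcal N$ therefore produces a cost in $\mathcal C$ that is uniformly within $7\eps$ of $c_\pi$. The set $\mathcal C_\eps$ of costs obtained in this way satisfies
\[
\log|\mathcal C_\eps|\le q\log|\mathcal N|\lesssim\eps^{-2}\log^2(1/\eps).
\]

For each $c\in\mathcal C_\eps$, fix optimal potentials $(\varphi_c,\psi_c)$ for $S_c(\mu,\nu)$ with oscillation at most $1$. They are feasible for $S_c(\hmu,\hnu)$, and $c\mapsto S_c$ is $1$-Lipschitz in the supremum norm. Hence
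\[
\Xi\le14\eps+\max_{c\in\mathcal C_\eps}\Bigl[\int\varphi_c\,d(\hmu-\mu)+\int\psi_c\,d(\hnu-\nu)\Bigr].
\]
The maximal inequality for sub-Gaussian variables gives $\E\Xi\lesssim\eps+n^{-1/2}\eps^{-1}\log(1/\eps)$. It remains to take $\eps=n^{-1/4}/2$. \qed

\end{document}
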